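# When Contagion And Latent Confounding Co-Occur: The Minimax Risk Of Effect Estimation On Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The overall effect of a treatment can be estimated from one realization of a network when outcomes are dependent through contagion, and also when they are dependent through latent confounding. We determine what happens when both are present. We consider bounded-degree networks and pairwise chain graph models with bounded potentials shared by all units, away from phase transitions. The asymptotic minimax mean squared error, over all designs and estimators and in the worst case over finite-valued outcomes and covariates, lies between $\chi/4$ and $\chi$. Here $\chi$ is the smallest probability that two random units remain connected after a vanishing number of ties per unit is deleted. Consistent estimation in this model is therefore possible exactly when the network contains no expander of linear size. Under either source of dependence alone, it is possible on every bounded-degree network. On expanders whose covariates distinguish nearby units, we construct models with effects near $+1$ and $-1$ that give exactly the same outcome distribution under every treatment assignment that is not nearly constant. On regular expanders with few short cycles, an approximate version holds for binary outcomes with attractive contagion and no covariates.

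## 1 Introduction

An analyst who studies a network usually sees it once, with some units treated and others not, and wants to know what would happen if everyone were treated. The outcomes of connected units may be dependent because of *contagion* or because of *latent confounding*, and in most applications neither can be ruled out (Shalizi and Thomas, 2011). We ask when the analyst's question can be answered if both are at work.

Graphical models handle each source of dependence separately. Chain graphs describe contagion at equilibrium (Lauritzen and Richardson, 2002). Auto-g-computation (Tchetgen Tchetgen et al., 2021) estimates their effects from one network by learning a local mechanism shared by all units and then simulating it. Sherman and Shpitser (2018) allow hidden variables that do not act on contagious ones. Wu and Bhattacharya (2024) give tests and estimators for settings in which each layer of variables has contagion or confounding, but not both, and they leave open whether estimation is feasible when the two co-occur. Recent work on co-occurrence concerns graphical semantics (Teh et al., 2026) or sequential observations with factor-structured confounding (Paschalidis et al., 2026).

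Design-based theory does not settle the question either. Under arbitrary interference, consistent estimation is impossible (Basse and Airoldi, 2018), but that argument is not constrained by a shared local mechanism. Positive results and minimax rates typically assume that interference stops at a known neighborhood or decays with distance (Aronow and Samii, 2017; Leung, 2022; Kandiros et al., 2026). Contagion need not do either. Our contributions are as follows.

1. On every sequence of bounded-degree networks, we determine the asymptotic minimax risk under co-occurrence within a factor of four (Theorem 2). The risk is a worst case over finite outcome spaces, finite covariates and mechanisms away from phase transitions. In effect, each large well-connected community counts as a single observation.
2. On expanders with locally distinct covariates, we show that a fixed local mechanism with a large finite outcome space can conceal a nearly maximal effect exactly (Theorem 5). This remains true when neither treatments nor hidden variables modify the contagion.
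3. On regular expanders with few short cycles, including random regular graphs, we obtain approximate concealment in binary auto-logistic models with attractive contagion (Theorem 6). Here treatments and hidden variables do modify the strength of ties.

In all these models the effect is identified by the usual g-formula under a Bernoulli design. What fails is the step from identification to estimation.

Our upper bound uses graph cluster randomization (Ugander et al., 2013). Cut sizes and squared cluster sizes are familiar criteria for choosing clusters (Viviano et al., 2023), and low conductance is known to govern cluster-robust inference (Leung, 2023). Our main addition is the converse: no other design, and no use of the shared mechanism, improves the worst-case risk by more than a constant factor.

## 2 Model and Problem Setup

Let $\mathcal F_N$ be a sequence of known friendship networks on $N$ units, with all degrees at most $D$. We write $i\sim j$ for a tie and $\partial U$ for the set of ties leaving a set of units $U$. A network on $n\ge2$ units is a *$\kappa$-expander* if $|\partial U|\ge\kappa|U|$ whenever $|U|\le n/2$.

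### 2.1 Modeling contagion and confounding together

Unit $i$ has a covariate $L_i$ in a finite set $\mathcal L$, a treatment $A_i\in\{0,1\}$ and an outcome $Y_i$ in a finite set $\mathcal Y$. We condition on the covariates throughout. Ties carry i.i.d. hidden variables $H_{ij}$. For each tie, the chain graph contains both $Y_i-Y_j$ and $Y_i\leftarrow H_{ij}\to Y_j$, and

$$
p(y\mid H,\mathrm{do}(a))\propto\exp\Big\{\sum_i f\big(y_i,L_i,a_i,\{(L_j,a_j,H_{ij})\}_{j\sim i}\big)+\sum_{i\sim j}g\big((y_i,L_i,a_i),(y_j,L_j,a_j),H_{ij}\big)\Big\}. \tag{1}
$$

The last argument of $f$ is a multiset, and $g$ is symmetric in the two units.

A *mechanism* consists of the law of $H_{ij}$ and bounded measurable potentials $f,g$. It is shared by all units and does not change with $N$. It has *contagion only* if $f$ and $g$ ignore the hidden variables, and *confounding only* if $g=0$. These two cases correspond to the undirected and bidirected outcome layers of Wu and Bhattacharya (2024).

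### 2.2 Goals and assumptions

Fix a score $s:\mathcal Y\to[0,1]$. For binary outcomes, $s(y)=y$. Our target is the overall effect

$$
\tau_N=\mu_N^1-\mu_N^0,\qquad \mu_N^b=\frac1N\sum_i\mathbb E[s(Y_i)\mid \mathrm{do}(A\equiv b)].
$$

At a first-order phase transition, an arbitrarily small change in the potentials can move $\mu_N^b$ by a fixed amount. This difficulty is present even without confounding, so we set it aside. *Tilting* a mechanism by $h$ means adding $h\,s(y_i)$ to $f$. The resulting mean $\mu_N^b(h)$ is nondecreasing in $h$. We call a mechanism *stable* on the given networks and covariates if

$$
\lim_{h\downarrow0}\ \limsup_{N\to\infty}\ \{\mu_N^b(h)-\mu_N^b(-h)\}=0\qquad\text{for } b=0,1. \tag{2}
$$

Stability does not require weak contagion. By Helly's selection theorem, for any mechanism there is a subsequence of networks along which all but countably many tilts are stable.

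A *strategy* specifies, for each $N$, a design and an estimator $\hat\tau_N$ based on one realization of $(A,Y)$. The design is any distribution for $A$, drawn independently of $H$. Both design and estimator may depend on the network and the covariates. Define

$$
R=\sup_{\mathcal Y,\,s,\,\mathcal L,\ \text{covariates}}\ \ \inf_{\text{strategies}}\ \ \sup_{\text{stable mechanisms}}\ \ \limsup_{N\to\infty}\ \mathbb E(\hat\tau_N-\tau_N)^2 .
$$

The sets $\mathcal Y,\mathcal L$ and the score do not depend on $N$. The mechanism is also fixed before $N$ grows, so a positive lower bound on $R$ rules out even pointwise consistency. Let $R_{\rm cont}$ and $R_{\rm conf}$ be the same quantity for mechanisms with contagion only and with confounding only.

## 3 Motivating Example

Suppose a program encourages friends who both receive it to discuss a rare binary behavior. Let $p$ be a small baseline rate and put $\varphi(y)=(y-p)/\sqrt{p(1-p)}$. Suppose the outcomes of the treated units have probability proportional to

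$$
\prod_i p^{y_i}(1-p)^{1-y_i}\prod_{i\sim j}\{1+\lambda_{ij}\varphi(y_i)\varphi(y_j)\},\qquad 0\le\lambda_{ij}<1. \tag{3}
$$

This is an auto-logistic model with attractive contagion. Consider two accounts. In the first, every tie has the same small strength $\lambda_{ij}=\lambda$. In the second, a hidden trait shared by two friends gives their tie strength $1/2$ with probability $2\lambda$, and strength $0$ otherwise.

If the treated units form a forest, summing out leaves shows that (3) has total mass one for all values of the $\lambda_{ij}$. Averaging over the hidden traits then replaces each $\lambda_{ij}$ by its mean $\lambda$. The two accounts produce identically distributed data.

Now treat everyone in a $d$-regular network with $d\ge3$. Under the first account, universal adoption has weight at least $\{p(\lambda/p)^{d/2}\}^N$, and nearly everyone adopts if $p$ is small enough. Under the second, most units have no effective tie and almost nobody adopts. A contagion-only model can therefore fit perfectly and predict mass adoption that never occurs. Theorem 6 extends this example beyond forests.

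## 4 The Minimax Risk of Network Effect Estimation

We begin with the baseline. It is essentially known, and we include a proof so that all comparisons use the same assumptions. Proofs are collected in the appendices.

**Proposition 1.** *On every sequence of bounded-degree networks, $R_{\rm cont}=R_{\rm conf}=0$. Independent fair coin flips are a sufficient design in both cases.*

To describe co-occurrence, define

$$
\chi_N(\eta)=\min\Big\{\sum_j\Big(\frac{|C_j|}{N}\Big)^2:\ \{C_j\}\text{ partitions the units and cuts at most }\eta N\text{ ties}\Big\},
$$

$$
\chi=\lim_{\eta\downarrow0}\limsup_{N\to\infty}\chi_N(\eta).
$$

**Theorem 2.** *On every sequence of bounded-degree networks,*

$$
\chi/4\ \le\ R\ \le\ \chi .
$$

*The lower bound holds even if the tie potential $g$ may depend on neither treatments nor hidden variables. The upper bound is achieved by randomizing the parts of a suitable partition with independent fair coins and using*

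$$
\hat\tau_N=\frac2N\sum_i(2A_i-1)\big(s(Y_i)-\tfrac12\big). \tag{4}
$$

**Corollary 3.** *For bounded-degree networks, $R>0$ if and only if, for some $c>0$ and infinitely many $N$, $\mathcal F_N$ has an induced $c$-expander on at least $cN$ units. If all the networks are $\kappa$-expanders for a fixed $\kappa>0$, then $R=1/4$.*

Thus $1/\chi$ acts as an effective sample size.

- Lattices and unions of groups of size $o(N)$ have $\chi=0$.
- A network of $J$ equal expander communities joined by $o(N)$ ties has $\chi=1/J$.
- Random $d$-regular graphs with $d\ge3$ are expanders with high probability (Bollobás, 1988). On expanders, a minimax strategy is to treat everyone and guess $1/2$ for the control mean.

All these networks contain linearly many units at pairwise distance at least six. The growth condition that Wu and Bhattacharya (2024) use for segregated models therefore does not suffice under co-occurrence.

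The upper bound rests on the next lemma. Write $S_U=\sum_{i\in U}s(Y_i)$, and let $\mathbb E_b$ denote expectation under $\mathrm{do}(A\equiv b)$.

**Lemma 4.** *Fix a stable mechanism, $b\in\{0,1\}$, $\varepsilon>0$ and a sequence $\eta_N\to0$. Uniformly over sets $U$ with $|\partial U|\le\eta_NN$ and assignments $a$ that equal $b$ on $U$,*

$$
P\big(|S_U-\mathbb E_bS_U|>\varepsilon N\ \big|\ \mathrm{do}(a)\big)\to0 .
$$

The lemma assumes no decay of influence with distance. Its proof uses the classical fact that a small boundary changes the free energy only slightly.

## 5 Effects That Experiments Cannot Detect

### 5.1 Exact concealment on expanders

Call covariates *locally distinct* if units at distance one or two have different values. Such covariates exist on every network when $|\mathcal L|\ge D^2+1$.

**Theorem 5.** *Fix $D$, $\kappa>0$, $\delta,\varepsilon\in(0,1/2]$ and a finite set $\mathcal L$. There are a finite outcome space, a binary score and four mechanisms indexed by $\omega=(\omega_0,\omega_1)\in\{0,1\}^2$ with the following properties. They share one tie potential, which involves neither treatments nor hidden variables. On every $\kappa$-expander with $N$ units, degrees at most $D$ and locally distinct covariates in $\mathcal L$, and after any common tilt $|h|\le1$:*

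1. *If at most $(1-\delta)N$ units have $a_i=b$, then $p(Y\mid\mathrm{do}(a))$ does not depend on $\omega_b$. If this condition holds for both values of $b$, the distribution equals a law $p_0$ that depends on neither $a$ nor $\omega$, and under which the scores are i.i.d.*
2. *$|\mu_N^b-\omega_b|\le\varepsilon$ for $b=0,1$.*

Take $\delta=\varepsilon=0.01$. Every experiment that treats between 1% and 99% of the units produces the same outcome distribution. Nevertheless, the effect may be at least $0.98$ or at most $-0.98$. Under a fair Bernoulli design, learning its sign requires exponentially many independent copies of the network.

The law $p_0$ is also generated by a contagion-only mechanism with no treatment effect. No test based on such an experiment can therefore have power against these departures from the contagion-only model. Gao et al. (2026) prove a related impossibility for specification tests of exposure mappings.

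In the construction, friends imitate one another on many binary features. Hidden variables and treatments link these features into noisy parity checks along short walks. If a fixed fraction of units is missing from a treatment arm, expansion makes the checks in that arm linearly independent, and the hidden variables average out exactly. If no unit is missing, there are many more checks than variables. The checks then conflict, and the equilibrium avoids the conflict by changing the scores.

The checks form an expander code in the sense of Tanner (1981) and Sipser and Spielman (1996). The averaging is related to quiet planting (Krzakala and Zdeborová, 2009). Each hidden sign acts on a single unit, so independent unobserved traits of individuals already suffice.

### 5.2 Binary outcomes with attractive contagion

Large outcome spaces and covariates are unnecessary when short cycles are scarce. Let $\Gamma(z)=\sum_C z^{|C|}$, where the sum is over all cycles $C$ of the network.

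**Theorem 6.** *Fix $d\ge3$, $\kappa>0$ and $\delta,\varepsilon,z\in(0,1/2]$. There are four binary mechanisms without covariates, indexed by $\omega\in\{0,1\}^2$, whose interactions are nonnegative and may depend on treatments and hidden variables. They are stable on every sequence of $d$-regular networks, and $\omega=(1,1)$ has contagion only. On every $d$-regular $\kappa$-expander with $N$ units:*

1. *If at most $(1-\delta)N$ units have $a_i=b$, changing $\omega_b$ changes $p(Y\mid\mathrm{do}(a))$ by at most $\Gamma(z)$ in total variation.*
2. *$|\mu_N^b-\omega_b|\le\varepsilon$ for $b=0,1$.*

A $d$-regular network has at most $Nd^\ell$ cycles of length $\ell$. If its girth is at least $c\log N$, a small fixed $z$ therefore makes $\Gamma(z)$ smaller than any prescribed power of $1/N$.

For a random $d$-regular graph, the configuration model bounds the expected number of $\ell$-cycles by $C_d(d^2/2)^\ell$. Hence $\mathbb E\,\Gamma(z)=O(z^3)$ as $z\to0$, uniformly in $N$. In both cases, fixed mechanisms with nearly opposite effects remain almost indistinguishable as the network grows, under every design that puts at least $\delta N$ units in each arm.

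## 6 Discussion and Conclusion

The assumption that contagion and confounding do not co-occur determines whether a shared mechanism allows extrapolation to universal treatment. With it, every bounded-degree network supports consistent estimation under stability. Without it, the worst-case risk is within a factor of four of the bound achieved by cluster randomization, and it stays positive on expanders.

Our results have several limits.

- Theorem 2 takes a worst case over outcome spaces and covariates, and its lower bound uses covariates that mark communities. Something of this kind is needed, since two identical disjoint networks can serve as each other's controls.
- For binary outcomes, we prove a lower bound only on the networks of Theorem 6.
- The constructions use strong interactions. They do not preclude estimation under an assumed decay of influence.
- We observe each draw of the hidden variables once. Repeated outcomes from the same units may carry more information.

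Convergence rates when $\chi=0$, and a full characterization for binary outcomes, remain open.

## References

- Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference. *Ann. Appl. Stat.*
- Basse, G. and Airoldi, E. (2018). Limitations of design-based causal inference and A/B testing under arbitrary and network interference. *Sociol. Methodol.*
- Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *JRSS B.*
- Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European J. Combin.*
- Gao, C., Harshaw, C., Sävje, F. and Wang, Y. (2026). On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726.
- Griffiths, R. (1967). Correlations in Ising ferromagnets I, II. *J. Math. Phys.*
- Griffiths, R., Hurst, C. and Sherman, S. (1970). Concavity of magnetization of an Ising ferromagnet in a positive external field. *J. Math. Phys.*
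- Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
- Kannan, R., Vempala, S. and Vetta, A. (2004). On clusterings: good, bad and spectral. *J. ACM.*
- Krzakala, F. and Zdeborová, L. (2009). Hiding quiet solutions in random constraint satisfaction problems. *Phys. Rev. Lett.*
- Lauritzen, S. and Richardson, T. (2002). Chain graph models and their causal interpretations. *JRSS B.*
- Leung, M. (2022). Causal inference under approximate neighborhood interference. *Econometrica.*
- Leung, M. (2023). Network cluster-robust inference. *Econometrica.*
- Paschalidis, P., Daskalakis, C. and Shah, D. (2026). Causal inference for sequential settings under interference and latent confounding. arXiv:2607.14940.
- Shalizi, C. and Thomas, A. (2011). Homophily and contagion are generically confounded in observational social network studies. *Sociol. Methods Res.*
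- Sherman, E. and Shpitser, I. (2018). Identification and estimation of causal effects from dependent data. *NeurIPS.*
- Sinclair, A. and Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. Comput.*
- Sipser, M. and Spielman, D. (1996). Expander codes. *IEEE Trans. Inf. Theory.*
- Tanner, R. M. (1981). A recursive approach to low complexity codes. *IEEE Trans. Inf. Theory.*
- Tchetgen Tchetgen, E., Fulcher, I. and Shpitser, I. (2021). Auto-g-computation of causal effects on a network. *JASA.*
- Teh, K. Z., Sadeghi, K. and Soo, T. (2026). Interpretable causal graphical models for equilibrium systems with confounding. arXiv:2603.24859.
- Ugander, J., Karrer, B., Backstrom, L. and Kleinberg, J. (2013). Graph cluster randomization. *KDD.*
- Viviano, D., Lei, L., Imbens, G., Karrer, B., Schrijvers, O. and Shi, L. (2023). Causal clustering: design of cluster experiments under network interference. Preprint.
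- Wu, Y. and Bhattacharya, R. (2024). Network causal effect estimation in graphical models of contagion and latent confounding. arXiv:2411.01371.

## Appendix A. Proof of Proposition 1

We repeatedly use an elementary fact. If two log weights differ by at most $u$ everywhere, the ratio of their normalized laws lies in $[e^{-2u},e^{2u}]$.

**Confounding only.** Let $I_i^b$ indicate that $i$ and all its friends receive treatment $b$. The Horvitz–Thompson estimator

$$
\frac1N\sum_i2^{\deg(i)+1}(I_i^1-I_i^0)\,s(Y_i)
$$

is unbiased. Its terms are bounded, and terms of units at distance at least three are independent. Its variance is therefore $O(1/N)$.

**Contagion only.** We use the coding method of Besag (1974), as auto-g-computation does. Given $A$ and the other outcomes, $Y_i$ has a law $\pi(\cdot\mid z_i)$ that depends only on

$$
z_i=(L_i,A_i,\{(L_j,A_j,Y_j)\}_{j\sim i}).
$$

These conditional probabilities are bounded away from zero.

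The *type* of $i$ is $(L_i,\{L_j\}_{j\sim i})$, and there are finitely many types. Among the $N_t$ units of type $t$, choose at least $N_t/(D^2+1)$ at pairwise distance at least three. Their closed neighborhoods are disjoint.

Fix any value of $z$ of this type. With probability $1-O(e^{-cN_t})$, a constant fraction of the chosen neighborhoods have the required treatments. Given $A$, reveal the friends' outcomes one at a time. Each has the required value with conditional probability bounded away from zero. Thus $z$ occurs at least $cN_t$ times with probability $1-O(e^{-cN_t})$, for some $c>0$.

The chosen units' outcomes are independent given $A$ and all other outcomes. Empirical frequencies, with one added to each count, therefore estimate every $\log\pi(y\mid z)$ of type $t$ with error $O_P(N_t^{-1/2})$.

Fix a reference outcome $o$. Under $\mathrm{do}(A\equiv b)$, the log weight is, up to a constant,

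$$
\sum_i\alpha_i(y_i)+\sum_{i\sim j}\beta_{ij}(y_i,y_j).
$$

Here $\alpha_i(y)$ is the conditional log odds of $y$ against $o$ at unit $i$ when all its friends have outcome $o$. The term $\beta_{ij}(y,y')$ is the change in these log odds when friend $j$ has outcome $y'$ instead. Substituting the estimates, using one endpoint for each tie, gives a fitted log weight with uniform error

$$
u_N=\sum_tN_t\,O_P(N_t^{-1/2})=O_P(\sqrt N).
$$

Let $\psi$ and $\hat\psi$ be the cumulant generating functions of the total score under the true and fitted laws, and let $\hat\mu^b=\hat\psi'(0)/N$. Then $|\hat\psi-\psi|\le2u_N$. For $h>0$, convexity gives

$$
\hat\mu^b\le\frac{\hat\psi(h)}{Nh}\le\frac{\psi(h)+2u_N}{Nh}\le\mu_N^b(h)+\frac{2u_N}{Nh}.
$$

Similarly, $\hat\mu^b\ge\mu_N^b(-h)-2u_N/(Nh)$. By (2), $\hat\mu^b-\mu_N^b\to0$ in probability. The difference is bounded, so it also tends to zero in mean square. ∎

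## Appendix B. Proof of Lemma 4

Let $|f|,|g|\le K$, and let $V$ be the set of all units. Given $H$, let $q_U$ be the law on $\mathcal Y^U$ obtained from (1) at $a\equiv b$ by keeping only the potentials of units in $U$ and ties inside $U$. Put

$$
\Lambda_U(h)=\log\mathbb E_{q_U}e^{hS_U},
$$

which is a function of $H$.

Under $\mathrm{do}(A\equiv b)$, the law of $Y$ given $H$ is within a factor $e^{2K|\partial U|}$ of $q_U\otimes q_{V\setminus U}$. Together with Jensen's inequality, this yields

$$
\Lambda_U(h)+\Lambda_{V\setminus U}(h)\le\Lambda_V(h)+2K|\partial U|,\qquad
\mathbb E\Lambda_{V\setminus U}(h)\ge h\,\mathbb E_bS_{V\setminus U}-2K|\partial U|.
$$

Also, $\mathbb E\Lambda_V(h)=N\int_0^h\mu_N^b(t)\,dt$. For either sign of $h$, it follows that

$$
\mathbb E\Lambda_U(h)-h\,\mathbb E_bS_U\le N|h|\{\mu_N^b(|h|)-\mu_N^b(-|h|)\}+4K|\partial U|. \tag{5}
$$

Changing one hidden variable changes the log weight by at most $6K$, and so changes $\Lambda_U(h)$ by at most $12K$. By the Efron–Stein inequality, $\operatorname{Var}\Lambda_U(h)=O(N)$ uniformly in $U$.

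Now let $a$ equal $b$ on $U$. The log weight under $\mathrm{do}(a)$ is the log weight of $q_U$, plus a function of $y_{V\setminus U}$, plus an error of at most $3K|\partial U|$. Hence the law of $Y_U$ given $H$ is at most $e^{6K|\partial U|}q_U$. For $h>0$, Markov's inequality gives

$$
P(S_U-\mathbb E_bS_U>\varepsilon N\mid H,\mathrm{do}(a))\le\exp\{\Lambda_U(h)-h\,\mathbb E_bS_U-h\varepsilon N+6K|\partial U|\}.
$$

By (2), we can fix $h$ so that the difference in braces in (5) is eventually below $\varepsilon/2$. The exponent is then at most $-h\varepsilon N/2+o(N)+O_P(\sqrt N)$, uniformly in $U$ and $a$. Averaging the conditional probability over $H$ proves the upper tail bound. The lower tail follows by using $-h$. ∎

## Appendix C. Proof of Theorem 5

### C.1 Routes

Give the tie $i\sim j$ the color $\{L_i,L_j\}$. Ties at the same unit have different colors. Add unused colors, if necessary, so that the number of colors is $\Delta\ge2D$. For each color $c$, let $\pi_c$ be the permutation that swaps the endpoints of every tie of color $c$ and fixes all other units.

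Let $P$ be the average of the $\Delta$ permutation matrices. It is symmetric and stochastic, with diagonal entries at least $1/2$, so it is positive semidefinite. Its conductance is at least $\kappa/\Delta$. Cheeger's inequality (Sinclair and Jerrum, 1989) bounds its second eigenvalue by $1-\gamma$, where $\gamma=\kappa^2/(2\Delta^2)$. We may assume $\kappa\le D$, since otherwise there are no such expanders.

If a vector $u$ is supported on a set $S$ with $|S|\le(1-\delta)N$, then

$$
u^\top Pu\le(1-\gamma)\|u\|^2+\gamma\,(u^\top\mathbf 1)^2/N\le\rho\|u\|^2,\qquad\rho=1-\gamma\delta<1.
$$

So the principal submatrix $P_S$ has norm at most $\rho$.

Fix an integer $r$, to be chosen below, with $\rho^r\le1/2$. A *route* consists of a starting unit $i_0$ and a word $w$ of $r$ colors. It visits the units $i_t=\pi_{w_t}(i_{t-1})$, and its *ends* are $i_0$ and $i_r$. For each $w$ and $t$, every unit occupies position $t$ of exactly one route with word $w$.

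For $T\subseteq S$ with $|S|\le(1-\delta)N$,

$$
\#\{\text{routes within }S\text{ with both ends in }T\}=\Delta^r\,\mathbf 1_T^\top P_S^r\mathbf 1_T\le\Delta^r\rho^r|T|. \tag{6}
$$

For any $T$, positive semidefiniteness and $P\mathbf 1=\mathbf 1$ give

$$
\#\{\text{routes with both ends in }T\}=\Delta^r\,\mathbf 1_T^\top P^r\mathbf 1_T\ge\Delta^r|T|^2/N. \tag{7}
$$

Put $k=\lfloor2\Delta^r\rho^r\rfloor$ and $m=\lfloor2\Delta^r\,\mathrm{Ent}(\rho^r)\rfloor+1$, where $\mathrm{Ent}$ is binary entropy in bits. Note that $m=o(\Delta^r)$ as $r\to\infty$.

For each word $w$, choose two vectors $v_{w,0},v_{w,1}\in\mathbb F_2^m$, so that any $k$ of these $2\Delta^r$ vectors are linearly independent. The greedy Gilbert–Varshamov argument allows this, because each new vector must avoid at most $\sum_{j\le k}\binom{2\Delta^r}{j}<2^m$ sums of earlier ones.

### C.2 The mechanisms

The outcome of unit $i$ consists of a bit $B_i$, which is its score, and the following *arm-$b$ coordinates* for each $b\in\{0,1\}$:

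- a vector $x_i\in\mathbb F_2^m$;
- signs $\sigma^{\rm in}_{i,w,t},\sigma^{\rm out}_{i,w,t}\in\{\pm1\}$ for each word $w$ and $1\le t\le r$.

We suppress the index $b$ on these coordinates. Define also

$$
\sigma^{\rm in}_{i,w,0}=(-1)^{v_{w,0}\cdot x_i},\qquad \sigma^{\rm out}_{i,w,r+1}=(-1)^{v_{w,1}\cdot x_i},\qquad\theta=2^{-1/(2r+1)}.
$$

Let $p_0$ be the law proportional to

$$
e^{h\sum_iB_i}\prod_{b,i,w}\ \prod_{t=1}^r\big(1+\theta\,\sigma^{\rm out}_{i,w,t}\,\sigma^{\rm in}_{\pi_{w_t}(i),w,t}\big).
$$

A factor belongs to the potential of a tie if $\pi_{w_t}(i)\ne i$, and to the potential of unit $i$ otherwise. Under $p_0$ the bits $B_i$ are i.i.d. Moreover, $B$, the arm-0 coordinates and the arm-1 coordinates are mutually independent.

Give each unit independent uniform hidden signs $\xi_{i,b,w,t}$ for $0\le t\le r$. To fit them into (1), let each $H_{ij}$ contain one array of signs for every element of $\mathcal L$. Unit $i$ reads the array indexed by $L_i$ on its tie of smallest color. Local distinctness ensures that different units read different arrays.

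Set $u_{i,b,t}=\mathbb 1\{B_i\ne\omega_b\}$ for $t\in\{0,r\}$, and $u_{i,b,t}=1$ otherwise. Define

$$
G_b=\prod_{i:\,a_i=b}\ \prod_w\ \prod_{t=0}^r\big(1+\theta\,u_{i,b,t}\,\xi_{i,b,w,t}\,\sigma^{\rm in}_{i,w,t}\,\sigma^{\rm out}_{i,w,t+1}\big),
$$

using the arm-$b$ coordinates. Mechanism $\omega$, tilted by $h$, is

$$
p(y\mid H,\mathrm{do}(a))\propto p_0(y)\,G_0\,G_1 .
$$

All factors are positive, and each factor of $G_b$ belongs to a unit potential. The potentials are determined by local covariates and do not depend on the network or on $N$. This is therefore a mechanism of the form (1), with a tie potential as claimed.

Fix $b$ and $B$, and let $S=\{i:a_i=b\}$ and $T=\{i\in S:B_i\ne\omega_b\}$. Along each route, $r$ factors of $p_0$ alternate with $r+1$ factors of $G_b$, where a missing factor is read as $1$. They form a chain, and different routes have disjoint interior signs.

Averaging over a uniform sign $\sigma$ turns $(1+\alpha\sigma'\sigma)(1+\beta\sigma\sigma'')$ into $1+\alpha\beta\sigma'\sigma''$. Since $\theta^{2r+1}=1/2$, averaging over all interior signs gives

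$$
Z_b:=\mathbb E_{p_0}[G_b\mid B]=\mathbb E_x\prod_{e}\Big(1+\tfrac12\,\xi_e\,(-1)^{v_{w,0}\cdot x_{i_0}+v_{w,1}\cdot x_{i_r}}\Big). \tag{8}
$$

Here $x$ is uniform, and the product is over routes $e=(i_0,w)$ that stay within $S$ and have both ends in $T$. The sign $\xi_e$ is the product of the hidden signs along $e$. These route signs are independent and uniform.

### C.3 Proof of statement 1

Suppose $|S|\le(1-\delta)N$, and expand the product in (8). Consider the term of a nonempty family $\mathcal E$ of routes, and let $T'$ be the set of its ends.

The term has nonzero average over $x$ only if, at each unit of $T'$, the vectors attached to the ends at that unit sum to zero. Those vectors have distinct indices, so there must be at least $k+1$ of them. This would give

$$
2|\mathcal E|\ge(k+1)|T'|>2\Delta^r\rho^r|T'|,
$$

which contradicts (6). Hence $Z_b=1$ for every $B$ and every value of the hidden signs.

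The normalizing constant is therefore $\mathbb E_{p_0}[Z_0Z_1]=\mathbb E_{p_0}G_{1-b}$, which does not involve the arm-$b$ hidden signs. For fixed $y$, averaging $G_b$ over those signs gives $1$, since each factor has its own sign. Consequently,

$$
p(y\mid\mathrm{do}(a))=p_0(y)\,\mathbb E_H\!\left[\frac{G_{1-b}}{\mathbb E_{p_0}G_{1-b}}\right],
$$

which does not involve $\omega_b$. If the size condition also holds for $1-b$, the same argument shows that the expectation equals $1$.

### C.4 Proof of statement 2

Let $a\equiv b$, so that $G_{1-b}=1$. The set $T$ now determines $B$. Write $Z(T)$ for (8), and note that $Z(\emptyset)=1$. Comparing $T$ with the empty set and using $|h|\le1$,

$$
P(T\mid H)\le\min\{1,e^NZ(T)\}\le e^{N/2}Z(T)^{1/2}.
$$

Let $c_0=(\sqrt{3/2}+\sqrt{1/2})/2<1$. The quantity $Z(T)$ is an average over $2^{m|T|}$ values of $x_T$. Subadditivity of the square root, independence of the route signs and (7) give

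$$
\mathbb E_HZ(T)^{1/2}\le2^{m|T|/2}\,c_0^{\Delta^r|T|^2/N}.
$$

Summing over sets with $|T|\ge\varepsilon N/2$,

$$
P(|T|\ge\varepsilon N/2)\le\Big(2e^{1/2}\,2^{m/2}\,c_0^{\varepsilon^2\Delta^r/4}\Big)^N .
$$

Because $m=o(\Delta^r)$, we can fix $r$, independently of $N$, so that the base is at most $\varepsilon/2$. Then $|\mu_N^b-\omega_b|=\mathbb E|T|/N\le\varepsilon$. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 3

### D.1 Upper bound

For every $\eta>0$ we have $\limsup_N\chi_N(\eta)\le\chi$. A diagonal argument gives partitions $\{C_j\}$ that cut $o(N)$ ties and whose proportions $\alpha_j=|C_j|/N$ satisfy $\limsup_N\sum_j\alpha_j^2\le\chi$.

Give part $j$ a treatment $b_j$ chosen by an independent fair coin, and put $m_j^b=\mathbb E_bS_{C_j}/|C_j|$. Apply Lemma 4 to the union of the treated parts and to the union of the untreated parts. The estimator (4) then satisfies

$$
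\hat\tau_N=\sum_j2\alpha_j(2b_j-1)\big(m_j^{b_j}-\tfrac12\big)+o_P(1).
$$

The remainder is bounded, so it tends to zero in mean square. The sum has mean $\tau_N$ and variance

$$
\sum_j\alpha_j^2(m_j^1+m_j^0-1)^2\le\sum_j\alpha_j^2 .
$$

Hence $R\le\chi$.

### D.2 Lower bound

Assume $\chi>0$ and fix $0<\varepsilon<\chi/2$. Choose $\eta>0$ and an infinite set $\mathcal N$ of sizes $N\ge1/\varepsilon$ with $\chi_N(\eta)>\chi-\varepsilon$.

*Finding expanders.* We use the standard recursive cutting argument (see Kannan et al., 2004). Put $\kappa=\eta/(1+\log_2(1/\varepsilon))$, and start from the partition with one part. Whenever a part $W$ with $|W|>\varepsilon N$ has a subset $U$ with $|U|\le|W|/2$ and fewer than $\kappa|U|$ ties to $W\setminus U$, split off $U$ and charge $\kappa$ to each of its units.

A unit is charged only when its part exceeds $\varepsilon N$ in size and is then at least halved. It is therefore charged at most $1+\log_2(1/\varepsilon)$ times, and at most $\eta N$ ties are cut in total.

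The final parts of size at most $\varepsilon N$ contribute at most $\varepsilon$ to the sum of squared proportions. The other parts $W_1,\dots,W_J$ induce $\kappa$-expanders. Their number is at most $1/\varepsilon$, and their proportions satisfy

$$
\sum_{j\le J}\alpha_j^2\ge\chi-2\varepsilon .
$$

Pass to an infinite subset of $\mathcal N$ on which $J$ is constant.

*Choosing mechanisms.* Let the covariate of a unit record a locally distinct label and its part number $j$, with number $0$ outside $W_1,\dots,W_J$. For $\omega\in\{0,1\}^{J\times2}$, use on $W_j$ the mechanism $(\omega_{j,0},\omega_{j,1})$ of Theorem 5 with $\delta=1/2$. Ignore ties between different parts, and give units numbered $0$ zero potentials. This defines $4^J$ shared mechanisms. Under each of them, the parts are independent given the treatments.

*Ensuring stability.* By Helly's theorem, we can pass to a further infinite subset of $\mathcal N$ along which all the functions $\mu_N^b(h)$ of these mechanisms converge on $[-1,1]$. There are finitely many limits and each is monotone. Choose $h_0\in(-1,1)$ at which all are continuous, and tilt every mechanism by $h_0$.

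For $N\notin\mathcal N$, give every unit part number $0$, so that the scores are i.i.d. and depend smoothly on the tilt. All $4^J$ mechanisms are now stable on the whole sequence, and Theorem 5 still applies to them.

*Bounding the risk.* Fix any strategy and $N\in\mathcal N$, and draw $\omega$ uniformly. By Theorem 5,

$$
\tau_N=\sum_{j\le J}\alpha_j\{m_j^1(\omega_{j,1})-m_j^0(\omega_{j,0})\},\qquad m_j^b(1)-m_j^b(0)\ge1-2\varepsilon ,
$$

where $m_j^b$ is the mean score in $W_j$ under $\mathrm{do}(A\equiv b)$.

Given $A$, let $b_j$ be a treatment received by at most half of $W_j$. The law of $Y$ does not depend on the bits $\omega_{j,b_j}$. They therefore remain independent and uniform given $A$, $Y$ and all the other bits. The conditional variance of $\tau_N$, and hence the Bayes risk, is at least

$$
(1-2\varepsilon)^2(\chi-2\varepsilon)/4 .
$$

There are finitely many mechanisms, so one of them has at least this risk for infinitely many $N$. Letting $\varepsilon\downarrow0$ gives $R\ge\chi/4$. ∎

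### D.3 The corollary

If $\chi>0$, Section D.2 produces induced expanders of linear size for infinitely many $N$.

Conversely, let $W$ induce a $c$-expander with $|W|\ge cN$. A partition in which no part contains more than half of $W$ cuts at least $c^2N/2$ ties. So $\chi_N(\eta)\ge c^2/4$ whenever $\eta<c^2/2$. If such a $W$ exists for infinitely many $N$, then $\chi>0$.

Finally, suppose the whole network is a $\kappa$-expander and a partition cuts at most $\eta N$ ties. The parts of size at most $N/2$ then contain at most $2\eta N/\kappa$ units in total. Hence $\chi=1$ and $R\ge1/4$. By Lemma 4, treating everyone and reporting the mean score minus $1/2$ has limiting risk at most $1/4$. ∎

## Appendix E. Proof of Theorem 6

Put $Q=2^{d/2}/\varepsilon$ and $\lambda=p(Q/p)^{2/d}$. Since $d\ge3$, we have $\lambda\to0$ as $p\to0$. Choose $p$ so small that

$$
p+2d\lambda\le\varepsilon\qquad\text{and}\qquad\zeta:=Qp^{\kappa\delta/d}\le2^{-d-1}z .
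$$

Let $H_{ij}$ be Bernoulli$(2\lambda)$. Use the weight (3) on all units, with

$$
\lambda_{ij}=\begin{cases}0&\text{if }a_i\ne a_j,\\ \lambda&\text{if }a_i=a_j=b\text{ and }\omega_b=1,\\ H_{ij}/2&\text{if }a_i=a_j=b\text{ and }\omega_b=0.\end{cases}
$$

Each tie factor is at least $1$ when the two outcomes agree, and equals $1-\lambda_{ij}>0$ otherwise. The interactions are therefore nonnegative and bounded.

### E.1 Proof of statement 1

The outcomes in the two treatment arms are independent, so it suffices to consider $S=\{i:a_i=b\}$. Let $M_k=\mathbb E\varphi(Y)^k$ for $Y\sim\text{Bernoulli}(p)$. Then $M_0=1$ and $M_1=0$. Since $p\le1/2$, $M_2=1$ and $|\varphi|\le p^{-1/2}$, we have $0\le M_k\le p^{1-k/2}$ for $k\ge2$.

Expanding (3) over sets $E$ of ties inside $S$ shows that its total mass is

$$
Z=\sum_E\ \prod_{ij\in E}\lambda_{ij}\prod_{i\in S}M_{\deg_E(i)}\ \ge1 . \tag{9}
$$

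Write $W_H$ and $Z_H$ for the weight and mass when $\omega_b=0$, and $\bar W$ and $\bar Z$ for those when $\omega_b=1$. By multilinearity, $\mathbb EW_H=\bar W$. Therefore

$$
\mathbb E[W_H/Z_H]\le\bar W=\bar Z\cdot(\bar W/\bar Z).
$$

The total variation distance between the two laws is thus at most $1-1/\bar Z\le\log\bar Z$.

Each term of (9) factors over the connected components of $E$. So $\log\bar Z$ is at most the sum of the terms with $E$ nonempty and connected. Such a term vanishes unless all its degrees are at least two, in which case $E$ contains a cycle.

Let $U\subseteq S$ be the set of endpoints of $E$. Assign a factor $\lambda^{1/2}$ to each endpoint of each tie. A unit of degree $k$ in $E$ then contributes

$$
\lambda^{k/2}M_k\le p\,(Q/p)^{k/d}\le Qp^{(d-k)/d}.
$$

Since $|U|\le(1-\delta)N$, expansion gives

$$
\sum_{i\in U}(d-\deg_E(i))\ge|\partial U|\ge\kappa\delta|U| .
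$$

The term is therefore at most $\zeta^{|U|}$.

At most $2^{dv}$ connected subgraphs with $v$ units contain a given unit, as one sees by recording the ties used at each unit in breadth-first order. Fixing one unit on each cycle, we obtain

$$
\log\bar Z\le\sum_C\ \sum_{v\ge|C|}(2^d\zeta)^v\le2\,\Gamma(z/2)\le\Gamma(z).
$$

### E.2 Proof of statement 2 and of stability

Let $a\equiv b$, and suppose first that $\omega_b=0$. With probability at least $1-2d\lambda$, a given unit has no tie with $H_{ij}=1$. Hence $\mu_N^b\le p+2d\lambda\le\varepsilon$.

Given $H$, the components formed by ties with $H_{ij}=1$ are independent under every tilt. The derivative of $\mu_N^b(h)$ is $1/N$ times the expected conditional variance of the total score. It is therefore at most the expected size of the component of a random unit, which is at most $\sum_{\ell\ge0}(2d\lambda)^\ell\le2$. This proves (2).

Suppose next that $\omega_b=1$. In the spins $2y_i-1$, the law is a ferromagnetic Ising model. Its external field $h_*$ is the same at every unit and satisfies

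$$
e^{2h_*}=\frac p{1-p}\left(\frac{1+\lambda(1-p)/p}{1+\lambda p/(1-p)}\right)^{d/2}\ge p\Big(\frac{\lambda}{2p}\Big)^{d/2}=\frac1\varepsilon .
$$

In a ferromagnet with nonnegative field, mean spins are nondecreasing in the couplings (Griffiths, 1967). Comparison with zero coupling gives $\mu_N^b\ge1/(1+\varepsilon)\ge1-\varepsilon$.

Mean spins are also concave functions of a uniform field on $[0,\infty)$ (Griffiths et al., 1970). They vanish at zero field and are at most one, so their derivatives are at most $2/h_*$ at all fields of at least $h_*/2$. This bound is uniform in $N$, which proves (2). ∎
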